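# Newton step counts for the smoothing penalty equations of second-order cone complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the cost of Newton's method for the smoothed power penalty equation of a second-order cone complementarity problem depends on the penalty parameter $\alpha$, the smoothing parameter $\mu$ and the power $\sigma$. We use softplus or Chen–Harker–Kanzow–Smale smoothing with $\mu\le\alpha^{-b}$, where $b>1/(2\sigma)$. The iteration starts from a fixed point that violates the active constraints, near a strictly complementary solution where the Jacobian has the Cartesian $P$-property and some block lies on the curved boundary of its cone. For $\sigma\ge1$ we prove a lower bound, valid on an open set of starting points, for every choice of step lengths in $[0,1]$. For $\sigma>1$, full steps attain this bound up to a logarithm if the Jacobian is symmetric or only one block is curved. When also $\mu\le\alpha^{-1/\sigma}$, the exact order is $\alpha^{1/(2\sigma+1)}$. For $\sigma=1$ and affine problems with one curved block, $O(\ln\alpha)$ steps suffice if $\alpha\mu\le1$, whereas the heavier smoothing $\mu=\alpha^{-2/3}$ forces order $\alpha^{1/3}$ steps. For $\sigma<1$, the second full step leaves a fixed neighbourhood of the solution.

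**Keywords** Second-order cone · Complementarity problem · Penalty method · Newton's method · Iteration complexity

**Mathematics Subject Classification** 90C33 · 90C30 · 65H10

## 1 Introduction

Fix a product $\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_r}\subset\mathbb R^n$ of second-order cones $\mathcal K^{l}=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{l-1}:\|x_2\|\le x_1\}$, and a continuously differentiable map $F:\mathbb R^n\to\mathbb R^n$. The second-order cone complementarity problem (SOCCP) asks for a point $x$ with

$$x\in\mathcal K,\qquad F(x)\in\mathcal K,\qquad \langle x,F(x)\rangle=0.\tag{1}$$

Power penalty methods were developed for the orthant in [13] and for (1) in [10]. Building on [1, 9], Nguyen, Alcantara, Hao and Chen [12] replace (1) by the smooth equation

$$H(x):=F(x)-\alpha\,\Phi^-(\mu,x)^\sigma=0,\tag{2}$$

where $\Phi^-$ applies a smoothing $\phi(\mu,t)$ of $[t]_-=\max\{0,-t\}$ to the spectral values of $x$. For uniform $\xi$-$P$ functions and small $\mu$, they bound the error of the root by $O(\alpha^{-1/(\xi\sigma)})$. In their experiments, (2) is solved by Newton's method with $\sigma=1$ and with the softplus or the Chen–Harker–Kanzow–Smale function,

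$$\phi_1(\mu,t)=\mu\ln(1+\exp(-t/\mu)),\qquad \phi_2(\mu,t)=\tfrac12\big(\sqrt{t^2+4\mu^2}-t\big).$$

That analysis measures the accuracy of the root but not the cost of finding it. It is reported in [12, Remark 3.7] that $\sigma<1$ makes (2) harder to solve, and one might expect a larger power or heavier smoothing to make it easier. We therefore ask how many steps the iteration

$$x^{k+1}=x^k-\tau_kH'(x^k)^{-1}H(x^k),\qquad \tau_k\in[0,1],\tag{3}$$

needs from a fixed point $x^0$, as a function of $\alpha$, $\mu$ and $\sigma$. The answer involves the following quantities.

| | $\phi_1$ | $\phi_2$ |
|---|---|---|
| accuracy $\varepsilon$ | $\alpha^{-1/\sigma}+\mu\ln(3+\alpha\mu^\sigma)$ | $\alpha^{-1/\sigma}+\alpha^{1/\sigma}\mu^2$ |
| $W_{\rm s}$ | $\mu^{-1/2}$ | $(\alpha\mu^{2\sigma})^{-1/(2\sigma-1)}$ |

The two terms of $\varepsilon$ are the orders of the penalty bias and the smoothing bias. Put

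$$\overline W=\min\{\alpha^{1/(2\sigma+1)},W_{\rm s}\},\qquad W=\begin{cases}\overline W,&\sigma>1,\\ \min\{1+\alpha\mu,\overline W\},&\sigma=1.\end{cases}$$

The closest earlier work that we know concerns nonlinear programming. The Newton steps that follow a parameter update are analysed in [6] for the quadratic penalty and in [14, 15] for the logarithmic barrier. Slow progress of descent methods in the curved valleys of a penalty function is a familiar observation, see [11], and upper complexity bounds for quadratic penalty methods are given in [7]. A path-following smoothing Newton method with polynomial complexity is developed in [4]. We know of no earlier lower bound or sharp step count for (2).

Our results hold near a strictly complementary solution whose Jacobian has the Cartesian $P$-property, with $\mu\le\alpha^{-b}$ for some $b>1/(2\sigma)$. We assume that some block of the solution is *curved*, that is, a nonzero boundary point of a cone of dimension at least three. The starting point violates all active constraints. There are three contributions.

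1. For $\sigma\ge1$ and an open set of starting points, halving the error takes at least $cW$ steps (Theorem 3.2). No merit function is involved, and the step lengths may be chosen with full knowledge of the problem.
2. For $\sigma\ge1$, if the Jacobian is symmetric or only one block is curved, full steps reach accuracy $O(\varepsilon)$ in $O(\overline W\ln\alpha)$ steps, from a neighbourhood independent of $\alpha$ and $\mu$ (Theorem 3.4). This matches the lower bound for $\sigma>1$ up to the logarithm.
3. For $\sigma=1$ and one curved block, the count improves to $O(W\ln\alpha)$ if $F$ is affine. The same holds for nonlinear $F$ on the open set above when $\alpha\mu$ is large (Theorem 3.5).

In particular, a smoother equation can be much more expensive to solve.

Section 2 collects the tools. Section 3 proves the bounds and treats $\sigma<1$. Section 4 draws consequences for the choice of parameters, and Section 5 concludes.

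## 2 Preliminaries

### 2.1 The second-order cone

For a block $x=(x_1,x_2)$, let $\omega=x_2/\|x_2\|$, or any unit vector if $x_2=0$. Its spectral values and vectors are

$$\lambda_i=x_1+(-1)^i\|x_2\|,\qquad u^{(i)}=\tfrac12(1,(-1)^i\omega),\qquad i=1,2.$$

The function $\lambda_1$ is concave and $\lambda_2$ is convex.

Let $\psi(t)=\alpha\phi(\mu,t)^\sigma$. Then $H=F-\Psi$, where each block of $\Psi(x)$ equals $\psi(\lambda_1)u^{(1)}+\psi(\lambda_2)u^{(2)}$, or $\psi(x)$ in dimension one. By [5], the matrix $G=-\Psi'(x)$ is symmetric and block diagonal. On a block, it has the eigenvalue $|\psi'(\lambda_i)|$ on $u^{(i)}$, and the eigenvalue

$$\gamma=\frac{\psi(\lambda_1)-\psi(\lambda_2)}{\lambda_2-\lambda_1}\tag{4}$$

on $\{(0,s):s\perp\omega\}$. If $\lambda_1=\lambda_2$, then $\gamma=|\psi'(\lambda_1)|$.

The following assumption is in force throughout.

**Assumption 2.1.**

(a) The point $x_*$ solves (1), and $x_*+y_*\in\operatorname{int}\mathcal K$, where $y_*=F(x_*)$.

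(b) The matrix $M=F'(x_*)$ has the Cartesian $P$-property [3]: $\max_\nu\langle p^\nu,(Mp)^\nu\rangle>0$ for all $p\ne0$.

(c) We have $\phi\in\{\phi_1,\phi_2\}$ and $0<\mu\le\alpha^{-b}$ for a fixed $b>1/(2\sigma)$.

Part (b) holds for uniform $\xi$-$P$ functions with $\xi=2$. For $\sigma\ge1$, part (c) gives $\varepsilon\to0$ and $\overline W\ge\alpha^{c}$ for some $c>0$.

By (a), each block is of one of three types:

- *interior*: $x_*^\nu\in\operatorname{int}\mathcal K^{n_\nu}$ and $y_*^\nu=0$;
- *vertex*: $x_*^\nu=0$ and $y_*^\nu\in\operatorname{int}\mathcal K^{n_\nu}$;
- *boundary*: $x_*^\nu=\varrho_\nu(1,\omega_\nu^*)$ and $y_*^\nu=\gamma_\nu^*\varrho_\nu(1,-\omega_\nu^*)$, with $\varrho_\nu,\gamma_\nu^*>0$ and $\|\omega_\nu^*\|=1$.

A boundary block is *curved* if $n_\nu\ge3$. The *active* spectral values of $x$ are both values of each vertex block and the value $\lambda_1$ of each boundary block. We call $x$ *exterior* if all of them are negative.

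Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot)$ depend only on $F$, $\mathcal K$, $x_*$, $\sigma$ and $b$. We write $f\asymp g$ for $cg\le f\le Cg$. The threshold in "$\alpha$ large" may also depend on $x^0$ and on the radii chosen below, but never on $\mu$ or the step lengths.

### 2.2 The smoothing functions with power parameter

Let $\sigma\ge1$ and $\kappa=1-1/\sigma$. Both $\psi$ and its inverse $T:(0,\infty)\to\mathbb R$ are convex and decreasing. Define

$$\ell(w)=-wT'(w),\qquad \Lambda(w,z)=T(w)+\ell(w)(1-z/w).$$

Thus $\Lambda(w,z)$ is the Newton iterate for $\psi(t)=z$ from the point $t=T(w)$.

With $v=(w/\alpha)^{1/\sigma}$, direct inversion gives

$$T(w)=-v+g(v),\qquad \sigma\ell(w)=v+g_1(v),\qquad g_1(v)=-vg'(v).$$

For $\phi_1$ we have $g=-\mu\ln(1-\exp(-v/\mu))$ and $g_1=v/(\exp(v/\mu)-1)$. For $\phi_2$ we have $g=g_1=\mu^2/v$. These functions are positive and decreasing. Setting $\theta=0$ for $\phi_1$ and $\theta=1$ for $\phi_2$, we have

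$$\max\{v,\mu(\mu/v)^\theta\}\le\sigma\ell(w)\le v+\mu(\mu/v)^\theta,\qquad [t]_-\le\phi(\mu,t)\le[t]_-+\mu.\tag{5}$$

**Lemma 2.2.** *Let $\sigma\ge1$. Fix $0<m<m'$ and $t_0>0$, on which the constants may depend. For large $\alpha$ and all $w>0$, the following hold.*

(a) *We have $w^2\ell(w)\ge c\min\{1,w/\overline W\}^3$. If $w\le\overline W$, then $w^2\ell(w)\le Cw/\overline W$.*

(b) *If $w\ge m$, $z\in[m,m']$ and $t\ge t_0$, then $|T'(w)|+\psi(t)+|\psi'(t)|\le C\varepsilon$ and*
$$-\kappa[T(w)]_--C\varepsilon\le\Lambda(w,z)\le T(z)\le C\varepsilon.$$

(c) *Put $w(\tau)=\psi(T(w)+\tau\ell(w))$. Then $w(\tau)\ge(1-\tau)w$ for all real $\tau$, and $w(1/2)\le(1-c)w$. Moreover, $w(1)\ge cw$ if $\sigma>1$, and $w(1)\ge\frac18\min\{w,\alpha\mu\}$ if $\sigma=1$.*

(d) *For $w_1\ne w_2$, we have $\big(\frac{T(w_1)-T(w_2)}{w_1-w_2}\big)^2\le T'(w_1)T'(w_2)$.*

(e) *If $\sigma=1$ and $0\le z\le2w$, then $-3\mu-2z/\alpha\le\Lambda(w,z)\le3\alpha\mu^2/w$.*

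*Proof.* (a) By (5),
$$w^2\ell(w)\asymp\big(w/\alpha^{1/(2\sigma+1)}\big)^{2+1/\sigma}+(w/W_{\rm s})^{2-\theta/\sigma},$$
and both exponents lie in $[1,3]$.

(b) The formulas give $\mu\le\varepsilon$ and $|T(z)|+|T'(z)|\le C\varepsilon$. Also, $|T'|$ is decreasing. The bound on $\psi(t)$ follows from $\phi_1\le\mu\exp(-t/\mu)$ and $\phi_2\le\mu^2/t$, and convexity gives $|\psi'(t)|\le2\psi(t/2)/t$. Convexity of $T$ gives $\Lambda(w,z)\le T(z)$. Finally,
$$\Lambda(w,z)=T(w)+\ell(w)+zT'(w)\ge-\kappa v-C\varepsilon,$$
and $v\le[T(w)]_-+\mu$.

(c) The first claim is convexity of $\psi$. For the second, use
$$T(w\exp(-s))-T(w)=\int_0^s\ell(w\exp(-u))\,du.\tag{6}$$
By (5), this is at most $\ell(w)/2$ for a small constant $s>0$.

If $\sigma>1$, let $c'=\min\{\kappa,1/3\}$. Since $g_1$ is decreasing, $g(c'v)-g(v)\ge g_1(v)$. Hence $T(c'^\sigma w)-T(w)\ge v/\sigma+g_1(v)\ge\ell(w)$.

If $\sigma=1$, then $T+\ell=g+g_1$ is decreasing, so it suffices to treat $w\le\alpha\mu$. In that range, (5) gives $\ell(w')\ge\ell(w)/2$ for $w'\le w$. Then (6) gives $T(w/8)\ge T(w)+\ell(w)$.

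(d) This is the classical criterion for matrix monotonicity of order two, see [2], and we check it directly. If $f'>0$ and $(f')^{-1/2}$ is concave, bounding $(f')^{-1/2}$ below by its chord and integrating gives the stated inequality for $f$. The inequality is preserved under composition. It remains to note that $w^{\kappa/2}$, $\sqrt{1-\exp(-v/\mu)}$ and $v/\sqrt{v^2+\mu^2}$ are concave.

(e) We have $\Lambda\le g+g_1\le3\mu^2/v$. If $v\ge\mu$, then $\ell\le2v$, so $\Lambda\ge-2z/\alpha$. If $v\le\mu$, then $\Lambda\ge T-\ell\ge-2v-\mu\ge-3\mu$. □

### 2.3 A linear recursion

Let $B$ be a positive definite linear map on a product of $l$ Euclidean spaces. Consider

$$Be^{k+1}+D_k(e^{k+1}-e^k)=\zeta_k,\tag{7}$$

where $D_k$ multiplies block $\nu$ by a scalar $D_{k,\nu}\ge0$. Call an interval of indices *complete* if $\sum_k(1+D_{k,\nu})^{-1}\ge1$ over that interval for every $\nu$. Part (a) below is an analogue of the absolute convergence theorem of Güntürk and Thao [8] for relaxed projections.

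**Lemma 2.3.** *Suppose that $l=1$ or that $B$ is symmetric. There is a constant $C$, independent of the $D_k$, with the following properties.*

(a) *If all $\zeta_k=0$, then $\sum_k\|e^{k+1}-e^k\|\le C\|e^0\|$.*

(b) *If $[0,k)$ contains $j\ge0$ disjoint complete intervals, then*
$$\|e^k\|\le\frac{C\|e^0\|}{1+j}+C\max_{i<k}\|\zeta_i\|.$$

*Proof.* Write $\Delta_k=e^{k+1}-e^k$ and $Q_k=(B+D_k)^{-1}D_k$.

(a) If $l=1$, then $(D_k+c)\|e^{k+1}\|\le D_k\|e^k\|$ and $(D_k+c)\|\Delta_k\|\le\|Be^k\|$. Hence $\|\Delta_k\|\le C(\|e^k\|-\|e^{k+1}\|)$, and the sum telescopes.

For symmetric $B$ we use induction on $l$. Put $y^k=Be^k$ and $\mathcal E_k=\frac12\langle Be^k,e^k\rangle$. Then
$$\mathcal E_k-\mathcal E_{k+1}=\sum_\nu\|y_\nu^{k+1}\|\,\|\Delta_{k,\nu}\|+\tfrac12\langle B\Delta_k,\Delta_k\rangle.\tag{8}$$
For a proper set $J$ of blocks, the vectors $f^k=B_{JJ}^{-1}y_J^k$ satisfy
$$f^{k+1}=(B_{JJ}+D_{k,J})^{-1}D_{k,J}\big(f^k+B_{JJ}^{-1}B_{JJ^c}\Delta_{k,J^c}\big).$$
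Linearity and the induction hypothesis give, for every $K$,
$$\sum_{k<K}\|\Delta_k\|\le C\Big(\|y_J^0\|+\sum_{k<K}\|\Delta_{k,J^c}\|\Big).\tag{9}$$

Normalize so that $\max_\nu\|y_\nu^0\|=1$, and fix a small constant $\eta>0$. For some $h\in\{1,\eta,\dots,\eta^{l-1}\}$, no $\|y_\nu^0\|$ lies in $(\eta h,h)$. Let $J=\{\nu:\|y_\nu^0\|\le\eta h\}$ and $c'=1/(2\|B\|)$.

If $\sum_k\|\Delta_k\|\le c'h$, we are done. Otherwise let $K$ be the first index with $\sum_{k\le K}\|\Delta_k\|>c'h$. Then $\|y_\nu^{k+1}\|\ge h/2$ for $k<K$ and $\nu\notin J$. Either $\|\Delta_K\|\ge c'h/2$, or (9) with small $\eta$ gives $\sum_{k<K}\|\Delta_{k,J^c}\|\ge ch$.

In both cases, (8) yields $\mathcal E_{K+1}\le(1-c)\mathcal E_0$. The path up to $e^{K+1}$ has length at most $C\sqrt{\mathcal E_0}$. Repeating the argument from $e^{K+1}$ and summing a geometric series proves (a).

(b) First suppose that all $\zeta_i=0$. Take a complete interval starting at $i_0$, and let $L$ be the length of the path over it. Since $\|(Be^{i+1})_\nu\|/(1+D_{i,\nu})\le\|\Delta_i\|$, each block has an index in the interval with $\|(Be^{i+1})_\nu\|\le L$. Therefore $\|e^{i_0}\|\le CL$, and (a) gives $\|e^k\|\le CL$. Summing over the $j$ intervals and using (a) again gives $\|e^k\|\le C\|e^0\|/(1+j)$.

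In general, the $\zeta_i$ add the term
$$\sum_{i<k}Q_{k-1}\cdots Q_{i+1}(I-Q_i)B^{-1}\zeta_i.$$
We have $Q_i^T=B^T\widetilde Q_iB^{-T}$ with $\widetilde Q_i=(B^T+D_i)^{-1}D_i$. Apply (a) to $B^T$, with the $D_i$ in reverse order, starting from each vector of a basis. After transposition, this gives $\sum_i\|Q_{k-1}\cdots Q_{i+1}(I-Q_i)\|\le C$. □

## 3 Newton's method for the penalty equation

We assume $\sigma\ge1$ until Section 3.4.

### 3.1 Analysis of one step

For $x$ near $x_*$, split $\mathbb R^n=N\oplus E\oplus Z$ orthogonally:

- $N$ is spanned by the vertex blocks and the vectors $u^{(1)}$ of the boundary blocks;
- $E$ is the product of the spaces $\{(0,s):s\perp\omega_\nu\}$ of the curved blocks;
- $Z$ is spanned by the interior blocks and the vectors $u^{(2)}$ of the boundary blocks.

These spaces are invariant under $G$. We write $P_N,P_E,P_Z$ for the projections, and a star denotes the spaces at $x_*$.

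Let $S$ be any product of subspaces of the blocks. Assumption 2.1(b), compactness and $G\succeq0$ give, for $x$ near $x_*$,
$$\|P_S(F'(x)+G)p\|\ge c\|p\|\qquad(p\in S).\tag{10}$$
The same holds with $G$ omitted. In particular, $H'(x)$ is invertible.

For $e\in E_*$, let $f\in e+Z_*$ be the unique vector with $P_{Z_*}Mf=0$, and define $Ae=P_{E_*}Mf$. Let $\Gamma$ and $\Gamma_*$ multiply the curved block $\nu$ by the number $\gamma_\nu$ in (4) and by $\gamma_\nu^*$, respectively. Put $B=A+\Gamma_*$.

The product $\langle f^\nu,(Mf)^\nu\rangle$ equals $\langle e_\nu,(Ae)_\nu\rangle$ on curved blocks and vanishes on the others. Hence $B$ has the Cartesian $P$-property and is invertible. It is positive definite if only one block is curved, and symmetric positive definite if $M$ is symmetric.

Define the *angular error* $e(x)\in E_*$ by
$$e_\nu(x)=\big(0,\ \varrho_\nu(\omega_\nu-\langle\omega_\nu,\omega_\nu^*\rangle\omega_\nu^*)\big),$$
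and put
$$R=\|x-x_*\|,\qquad a=\|e(x)\|,\qquad d=\max_\nu[\lambda_1(x^\nu)]_-,\qquad w_\nu=\psi(\lambda_1(x^\nu)).$$
Then $e(x)=P_{E_*}(x-x_*)+O(R^2)$, and $d$ is a convex function of $x$.

Let $m$ be half the smallest nonzero spectral value of $y_*$, and let $m'$ be twice the largest. For a small radius $\rho$, let $\Omega$ consist of the points with $R\le\rho$ whose active spectral values are at most $T(m)$. Each exterior point with $R\le\rho$ belongs to $\Omega$ for large $\alpha$. We always take $\alpha$ so large that $\varepsilon\le\rho$.

Finally, let $\delta=\rho+\sup_{R\le\rho}\|F'(x)-M\|$, which tends to zero with $\rho$, and set
$$\chi=\delta R+\kappa d+\varepsilon,\qquad\text{or }\ \chi=\delta a+\kappa d+\varepsilon\ \text{ if $F$ is affine}.$$
Note that $a+\chi\le C\rho$ and $(a+\chi)^2\le C\chi$. The constants below do not depend on $\rho$.

**Lemma 3.1.** *Let $\rho$ be small, $\alpha$ large and $x\in\Omega$. Let $p$ be the Newton direction, and put $\hat x=x+p$, $\hat e=e(\hat x)$ and $s=P_Ep$. The following hold, where $\nu$ is any curved block.*

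(a) *$\|\hat x-x_*\|+w_\nu\|s_\nu\|\le C(a+\chi)$, and $d(\hat x)\le\kappa d+C\varepsilon+C(a+\chi)^2$.*

(b) *For $\tau\in[0,1]$, the active spectral values of $x^+=x+\tau p$ are at most $T(m)$, and*
$$\lambda_1(x^{+,\nu})=T(w_\nu)+\tau\ell(w_\nu)(1-z_\nu/w_\nu)-q_\nu,\qquad q_\nu\asymp\tau^2\|s_\nu\|^2,\tag{11}$$
*where $z_\nu=\lambda_2(y_*^\nu)+O(\rho)\in[m,m']$. Also, $\|e_\nu(x^+)-e_\nu(x)\|\asymp\tau\|s_\nu\|$.*

(c) *$\gamma_\nu\asymp w_\nu$, and $(A+\Gamma)(\hat e-e)=-Be+O(\chi)$.*

*Proof.* Put $h=\hat x-x_*$ and $y=F(x)+F'(x)p$. The Newton equation and the definition of $\delta$ give
$$y=\Psi(x)-Gp,\qquad y=y_*+F'(x)h+O(\chi).\tag{12}$$
For affine $F$ the last error term is zero. The form of $x_*$ and $y_*$ gives
$$P_Nx_*=O(a^2),\quad P_Zy_*=O(a^2),\quad P_Ex_*=-e+O(a^2),\quad P_Ey_*=\Gamma_*e+O(a^2).$$
By Lemma 2.2(b), the quantities $P_Z\Psi$, $G|_Z$ and $(G|_N)^{-1}$ are all $O(\varepsilon)$. Also, $P_Ex=P_E\Psi=0$.

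*Size of the step.* Projecting the Newton equation onto $N$ gives
$$P_N\hat x=\sum\big(T(w)+\ell(w)\big)u-G^{-1}P_Ny.\tag{13}$$
The sum runs over the active spectral values $\lambda$, with vectors $u$ and with $w=\psi(\lambda)$. By Lemma 2.2(b), $\|P_Nh\|\le C(\chi+\varepsilon\|h\|)$.

Let $S=E\oplus Z$ and $p'=s+P_Zh$, so that $h=p'-P_Ex_*+P_Nh$. Projecting (12) onto $S$ gives
$$P_S(F'(x)+G)p'=O(a+\chi+\varepsilon\|h\|).$$
Now (10) yields $\|h\|\le C(a+\chi)$. Consequently $y=y_*+Mh+O(\chi)$, and the three projections of (12) become
$$P_Nh=O(\chi),\qquad P_ZMh=O(\chi),\qquad P_EMh+\Gamma_*e+\Gamma s=O(\chi).\tag{14}$$
Since $w_\nu\ge m$, formula (4) gives $\gamma_\nu\asymp w_\nu$. This proves the first bound in (a).

*Boundary blocks.* Put $z_\nu=2\langle y^\nu,u^{(1)}\rangle$. Then (13) says that $2\langle\hat x^\nu,u^{(1)}\rangle=\Lambda(w_\nu,z_\nu)$. Dropping the block index, we obtain (11) with
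$$q=\|x_2^+\|-\langle x_2^+,\omega\rangle=\frac{\tau^2\|s\|^2}{\|x_2^+\|+\langle x_2^+,\omega\rangle}.$$
For blocks of dimension two, the same formula holds with $q=0$.

*Vertex blocks.* A vector $c_1u^{(1)}+c_2u^{(2)}+(0,f)$ with $f\perp\omega$ lies in the cone exactly when $c_1,c_2\ge0$ and $c_1c_2\ge\|f\|^2$. By Lemma 2.2(d), $G^{-1}$ therefore maps this cone into itself. The spectral values of $y^\nu$ lie in $[m,m']$, so (13) gives, in the order of the cone,
$$\sum_i\Lambda(\psi(\lambda_i),m')u^{(i)}\preceq\hat x^\nu\preceq\sum_i\Lambda(\psi(\lambda_i),m)u^{(i)}.$$
The corresponding scalar inequalities hold in dimension one.

For both types of block, Lemma 2.2(b) now gives the bound on $d(\hat x)$. It also gives the upper bound $T(m)$ in (b), using convexity of $\lambda_2$ for the vertex blocks.

*Angular error.* On a curved block, $x_2^+=\langle x_2^+,\omega\rangle\omega+\tau s$, where $s$ is identified with its second component. Normalizing this vector gives the last claim of (b). For $\tau=1$ it gives
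$$\hat e_\nu-e_\nu=s_\nu+O(a+\chi)\|s_\nu\|.$$
Hence $\Gamma s=\Gamma(\hat e-e)+O(\chi)$.

The projections at $x$ and at $x_*$ differ by $O(a)$, so they may be interchanged in (14). Moreover, $P_{E_*}h=\hat e+O(\chi)$. The first two relations in (14) thus give $P_{E_*}Mh=A\hat e+O(\chi)$, and the third becomes (c). □

### 3.2 A lower bound for all step lengths

The number $w_\nu$ acts as a multiplier estimate. When it is large, a full step turns the block through an angle of order $1/w_\nu$. Curvature then lowers $\lambda_1$ by an amount of order $1/w_\nu^2$, which raises $w_\nu$ again. We show that step lengths in $[0,1]$ cannot break this feedback.

**Theorem 3.2.** *Let Assumption 2.1 hold with $\sigma\ge1$, and suppose that some block is curved. There is an open set $\mathcal O$ of exterior points, with $x_*$ in its closure, such that the following holds. For each $x^0\in\mathcal O$ there is $c_0>0$ such that, for large $\alpha$ and any step lengths $\tau_k\in[0,1]$,*
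$$\|x^k-x_*\|\ge\tfrac12\|x^0-x_*\|\qquad\text{for all }k\le c_0W.$$

*Proof.* Choose a unit vector $\bar e\in E_*$ with $(B\bar e)_\nu\ne0$ for every curved block. We take $\eta$, then $\rho$, and then $\rho_0$ sufficiently small, and set
$$\mathcal O=\{x\text{ exterior}:\ 0<R<\rho_0,\ \|(x-x_*)/R-\bar e\|<\eta\}.$$
Let $\iota$ be the vector with blocks $(1,0)$. Then $x_*+t\bar e-t^2\iota\in\mathcal O$ for small $t>0$. For $x^0\in\mathcal O$ we have $e^0=R_0(\bar e+O(\eta))$ and $d_0\le C'\eta R_0$, with a constant $C'\ge1$.

We prove by induction, for $k\le c_0W$ and a suitable constant $C''$, that
$$x^k\in\Omega,\qquad R_k\le C''R_0,\qquad d_k\le C'\eta R_0,\tag{15}$$
$$\|e^k-e^0\|\le\eta R_0,\qquad w_{k,\nu}\ge1/\eta\ \text{ for all curved }\nu.\tag{16}$$
These hold at $k=0$ for large $\alpha$.

Suppose they hold up to index $k$. Then $\chi_k\le C\eta R_0$ and $a_k+\chi_k\le3R_0$. By Lemma 3.1(a), the full Newton point satisfies the two inequalities in (15). Here the first fixes $C''$, and the second uses $\kappa<1$ and the smallness of $\rho_0$. Convexity and Lemma 3.1(b) give (15) at $k+1$.

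By (16) and Lemma 3.1, $\|\hat e-e\|\le C\eta R_0$. Lemma 3.1(c) then gives
$$\gamma_\nu(\hat e-e)_\nu=-R_0\big((B\bar e)_\nu+O(\eta)\big).$$
Thus $\|s_\nu\|\asymp R_0/w_\nu$. For the rest of the proof, constants may depend on $x^0$.

Fix a curved block and write $w=w_{k,\nu}$, $w^+=w_{k+1,\nu}$ and $\tau=\tau_k$. By (11),
$$T(w^+)\le T(w)+\tau\ell(w)-c\tau^2/w^2.\tag{17}$$
We claim that
$$\frac1{w^+}+\frac{\tau}{2w}\le\frac1w+\frac CW.\tag{18}$$

*Case 1: $c\tau\ge2w^2\ell(w)$.* By (17), $T(w^+)\le T(w)-\tau\ell(w)$. Lemma 2.2(c) gives $w^+\ge(1+\tau)w$, which implies (18).

*Case 2: $c\tau<2w^2\ell(w)$.* Here $\tau/w\le C/W$. This is immediate if $w\ge W$, and follows from Lemma 2.2(a) otherwise.

If $\tau\le1/2$, then $w^+\ge(1-\tau)w$. Hence $1/w^+\le1/w+2\tau/w$, and (18) follows.

If $\tau>1/2$, then $1/w\le C/W$. Lemma 2.2(c) and $w^+\ge m$ give $w^+\ge c\min\{w,W\}$, where for $\sigma=1$ we use $W\le1+\alpha\mu$. Again (18) follows.

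Summing (18), we obtain
$$\frac1{w_{k+1,\nu}}+\frac12\sum_{i\le k}\frac{\tau_i}{w_{i,\nu}}\le\frac1{w_{0,\nu}}+\frac{C(k+1)}W.$$
Now $w_{0,\nu}\to\infty$ as $\alpha\to\infty$, and $\|e^{k+1}-e^0\|\le C\sum_\nu\sum_{i\le k}\tau_i/w_{i,\nu}$. So (16) holds at $k+1$ whenever $k+1\le c_0W$ with $c_0$ small. This closes the induction.

Finally, (15) and (16) give $R_k\ge a_k-CR_k^2\ge R_0/2$. □

### 3.3 Upper bounds for full steps

Now let $\tau_k=1$, and put $V_k=a_k+\chi_k$.

**Proposition 3.3.** *Suppose that some block is curved, and that either it is the only one or $M$ is symmetric. There is $\rho_0>0$ such that, for each exterior $x^0$ with $R_0<\rho_0$ and large $\alpha$, the following hold.*

(a) *All iterates lie in $\Omega$, and $V_k\le CV_j$ for $k\ge j$.*

(b) *If $w_{k,\nu}\le\bar w$ for all $k\ge j$ and all curved $\nu$, then $R_k\le C\varepsilon$ whenever*
$$k\ge j+C\big(\ln\alpha+V_j^{2/3}\,\overline W\big)\ln(3+\bar w).$$

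*Proof.* (a) As long as the iterates lie in $\Omega$, formula (11) and Lemma 2.2(b) give $w_{k+1,\nu}\ge z_{k,\nu}$. Since $w_{0,\nu}$ is large, we have
$$w_{k,\nu}\ge\lambda_2(y_*^\nu)-C\rho,\qquad \gamma_{k,\nu}\ge\gamma_\nu^*-C\rho.\tag{19}$$
Set $D_{k,\nu}=\max\{0,\gamma_{k,\nu}-\gamma_\nu^*\}$. By Lemma 3.1(c) and (19), the angular errors satisfy (7), with
$$\|\zeta_k\|\le C\chi_k,\qquad 1+D_{k,\nu}\asymp w_{k,\nu}.$$
For small $\rho$, Lemma 3.1(a) also gives
$$R_{k+1}\le CV_k,\qquad \chi_{k+1}\le\tfrac{1+\kappa}2\chi_k+C\delta a_k+C\varepsilon.\tag{20}$$

Take maxima over the indices from $j$ to $k$. Then (20) gives $\max\chi\le C\chi_j+C\delta\max a$, and Lemma 2.3(b) gives $\max a\le Ca_j+C\max\chi$. For small $\delta$, it follows that $V_k\le CV_j$. In particular, $R_{k+1}\le C(\rho_0+\varepsilon)\le\rho$ if $\rho_0$ is small. By induction, all iterates lie in $\Omega$.

(b) Suppose that $V=V_i\ge C_1\varepsilon$ at some index $i\ge j$, where $C_1$ is a large constant. We bound the time needed to halve $V$.

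By (20) and (a), after a bounded number of steps $\chi_k/V$ stays below any prescribed constant, provided $\delta$ is small and $C_1$ is large. By Lemma 2.3(b), a bounded number of further complete intervals then gives $V_k\le V/2$.

Let $W_V=C_2(1+V^{2/3}\overline W)$, with $C_2$ large. If $w=w_{k,\nu}\ge W_V$, then $z_\nu/w\le1/4$. Since $V$ is small, Lemma 2.2(a) also gives
$$q_\nu\le CV^2/w^2\le\ell(w)/4.$$
By (11) and Lemma 2.2(c),
$$w_{k,\nu}\ge W_V\quad\Longrightarrow\quad w_{k+1,\nu}\le(1-c)w_{k,\nu}.\tag{21}$$
So each block has $w_{k,\nu}\le W_V$ at least once in any $C\ln(3+\bar w)$ consecutive steps. Every interval of length $CW_V\ln(3+\bar w)$ is therefore complete.

At most $C\ln\alpha$ halvings are needed to reach $V<C_1\varepsilon$, and the terms $V^{2/3}$ sum geometrically. After that, (a) and (20) keep $R_k\le C\varepsilon$. □

**Theorem 3.4.** *Let Assumption 2.1 hold with $\sigma\ge1$. Suppose that some block is curved, and that either it is the only one or $M$ is symmetric. There are $\rho_0,C>0$ such that, for every exterior $x^0$ with $\|x^0-x_*\|<\rho_0$ and large $\alpha$, the full Newton iterates satisfy*
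$$\|x^k-x_*\|\le C\varepsilon\qquad\text{for all }k\ge C\,\overline W\ln\alpha.$$
*If $\mu\le\alpha^{-1/\sigma}$, the same bound holds for all $k\ge C\alpha^{1/(2\sigma+1)}$.*

*Proof.* By (5), $w_{k,\nu}\le\alpha$. Since $\ln\alpha\le C\overline W$, the first claim follows from Proposition 3.3.

Let $\mu\le\alpha^{-1/\sigma}$. Then $\varepsilon\le C\alpha^{-1/\sigma}$ and $\overline W=\alpha^{1/(2\sigma+1)}$. Consider a step in the preceding proof with $w=w_{k,\nu}\le W_V$. By (5), (11) and Lemma 2.2(b),
$$w_{k+1,\nu}\le Cw+C\alpha(V/w)^{2\sigma}\le CW_V(W_V/w)^{2\sigma}.$$
By (21), the next such step occurs within $C(1+\ln(W_V/w))\le CW_V/w$ steps.

Hence, over any interval of length $L$,
$$\sum_k\frac1{w_{k,\nu}}\ge\frac{c\,(L-C\ln\alpha)}{W_V}.$$
Intervals of length $C(W_V+\ln\alpha)$ are thus complete. Summing over the halvings gives at most $C(\overline W+\ln^2\alpha)\le C\overline W$ steps. □

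For $\sigma=1$, one full step can reduce a very large multiplier estimate to $O(1+\alpha\mu)$. This leads to a better bound. We shrink $\mathcal O$, if necessary, so that it lies within distance $\rho_0$ of $x_*$.

**Theorem 3.5.** *Let Assumption 2.1 hold with $\sigma=1$ and exactly one curved block. There are $\rho_0,C>0$ with the following property. Let $x^0$ be exterior with $\|x^0-x_*\|<\rho_0$, and suppose that*

(i) *$F$ is affine, or*

(ii) *$x^0\in\mathcal O$ and $\alpha\mu\ge C$.*

*Then, for large $\alpha$, the full Newton iterates satisfy $\|x^k-x_*\|\le C\varepsilon$ for all $k\ge CW\ln\alpha$.*

*Proof.* Put $U=1+\alpha\mu$. By Theorem 3.4 we may assume that $W=U\le\alpha^{1/3}$. Note that $\kappa=0$ and $\varepsilon\le CU^2/\alpha$. We drop the block index.

By (19), $z_k\le2w_k$. Lemma 2.2(e), (5) and (11) then give a constant $C_3$ such that
$$\alpha q_k-3U^2/w_k\le w_{k+1}\le C_3U+\alpha q_k.\tag{22}$$
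Let $j$ be the first index with $\alpha a_j^2<C_4U^3$, where $C_4$ is a large constant. For $k<j$, we have $\varepsilon/a_k\le C(U/\alpha)^{1/2}\to0$.

Fix a small constant $\eta$. Whenever $\chi_k\le\eta a_k$, equation (7) and the positive definiteness of $B$ give
$$\|e^{k+1}-e^k\|\asymp\frac{a_k}{w_k},\qquad q_k\asymp\frac{a_k^2}{w_k^2},\qquad a_{k+1}\le\Big(1-\frac c{w_k}\Big)a_k.\tag{23}$$
We prove the following together, by induction on $k<j$:

- $\chi_k\le\eta a_k$;
- if $k$ is even, then $w_k\ge U$ and $\alpha q_k\le C_3U$;
- if $k$ is odd, then $\alpha\mu/8\le w_k\le2C_3U$.

In case (i), the first claim follows from $\chi_k=\delta a_k+\varepsilon$. In case (ii), it follows from $R_k\le Ca_k$, which holds at $k=0$ by the definition of $\mathcal O$. To propagate this bound, note that $w_k\ge\alpha\mu/8$ is large. Thus (23) gives $a_{k+1}\ge a_k/2$, and (20) gives $R_{k+1}\le Ca_{k+1}$, with a constant independent of $k$ and $\rho$.

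The second claim holds at $k=0$ for large $\alpha$, because $w_0\ge\alpha|\lambda_1(x^0)|$. The passage from an even index to an odd one follows from (22) and Lemma 2.2(c).

If $k$ is odd and $C_4$ is large, then (22) and (23) give
$$w_{k+1}\ge\frac{c\alpha a_k^2-6C_3U^3}{w_k^2}\ge\frac{c'\alpha a_k^2}{U^2}\ge U.$$
When $k+1<j$, it follows that
$$\alpha q_{k+1}\le\frac{C\alpha a_k^2}{w_{k+1}^2}\le\frac{CU}{C_4}\le C_3U.$$
This completes the induction.

By (23), $a_k$ is decreasing for $k\le j$, and each odd step multiplies it by at most $1-c/U$. Hence $j\le CU\ln\alpha$.

At index $j$ we have $V_j\le C(a_j+\varepsilon)\le C(U^3/\alpha)^{1/2}$. Proposition 3.3(a) and (22) give $w_k\le CU^3$ for all $k>j$, and $V_{j+1}^{2/3}\overline W\le CU$. By Proposition 3.3(b), the number of remaining steps is at most
$$C(\ln\alpha+U)\ln(3+U)\le CU\ln\alpha.\qquad\square$$

**Remark 3.6.** If no block is curved, then $a=0$, and (20) alone gives accuracy $O(\varepsilon)$ in $O(\ln\alpha)$ full steps for every $\sigma\ge1$. This covers the nonnegative orthant. The polynomial counts are therefore caused by the curvature of the cone.

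### 3.4 Powers below one

For $\sigma<1$ the iterates do not stay near the solution, which agrees with the difficulty reported in [12].

**Proposition 3.7.** *Let Assumption 2.1 hold with $0<\sigma<1$ and $y_*\ne0$. For every exterior $x^0$ sufficiently close to $x_*$ and large $\alpha$, the full Newton iterates satisfy $\|x^2-x_*\|\ge\frac12\|M^{-1}y_*\|$.*

*Proof.* Fix $x^0$ and let $\alpha\to\infty$. At $x^0$, the inverse of $G$ on $N\oplus E$ tends to zero, as do $G|_Z$ and $P_Z\Psi$. For fixed $t<0$, we have $\psi(t)/|\psi'(t)|\to|t|/\sigma$. The Newton equation therefore gives
$$P_{N\oplus E}\,p=-P_Nx^0/\sigma+o(1)(1+\|p\|),\qquad P_ZF'(x^0)p=O(R_0)+o(1)(1+\|p\|).$$
By (10), $\|p\|\le CR_0+o(1)$. Hence $P_Ex^1\to0$ and $P_Nx^1\to(1-1/\sigma)P_Nx^0$.

Since $1-1/\sigma<0$, the point $x^1$ eventually lies in a compact subset of $\operatorname{int}\mathcal K$, within $CR_0$ of $x_*$. On that set, $\Psi$ and $\Psi'$ tend to zero by Assumption 2.1(c). Thus
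$$x^2=x^1-F'(x^1)^{-1}F(x^1)+o(1).$$
For small $R_0$ and large $\alpha$, this is within $\frac12\|M^{-1}y_*\|$ of $x_*-M^{-1}y_*$. □

## 4 Consequences for the choice of parameters

Under Assumption 2.1, let $F$ be affine with exactly one curved block, and take $x^0\in\mathcal O$ and $\mu=\alpha^{-b}$. By Theorems 3.2, 3.4 and 3.5, the number of full steps needed to reach accuracy $C\varepsilon$ is $\alpha^{\beta+o(1)}$, with $\beta$ given in Table 1. The least number of steps over all step lengths in $[0,1]$ has the same exponent.

**Table 1** The exponent $\beta$

| Power | Range of $b$ | $\phi_1$ | $\phi_2$ |
|---|---|---|---|
| $\sigma=1$ | $b\ge1$ | $0$ | $0$ |
| $\sigma=1$ | $\frac23\le b<1$ | $1-b$ | $1-b$ |
| $\sigma=1$ | $\frac12<b\le\frac23$ | $\frac b2$ | $2b-1$ |
| $\sigma>1$ | $b\ge\frac2{2\sigma+1}$ | $\frac1{2\sigma+1}$ | $\frac1{2\sigma+1}$ |
| $\sigma>1$ | $\frac1{2\sigma}<b\le\frac2{2\sigma+1}$ | $\frac b2$ | $\frac{2\sigma b-1}{2\sigma-1}$ |

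All rows except the first also hold for nonlinear $F$. The last three hold for any positive number of curved blocks if $M$ is symmetric.

**Example 1.** Let $\mathcal K=\mathcal K^3$ and $F(x)=x-(0,1,0)$, so that (1) is the projection of a point onto the cone. Then $x_*=(\frac12,\frac12,0)$, $y_*=(\frac12,-\frac12,0)$ and $M=I$, so Table 1 applies. For $x^0\in\mathcal O$:

- With $\sigma=1$ and $\mu=1/\alpha$, full Newton takes $O(\ln\alpha)$ steps.
- With $\sigma=1$ and $\mu=\alpha^{-2/3}$, every choice of step lengths needs at least $c\alpha^{1/3}$ steps.
- With $\sigma=2$ and $\mu=1/\alpha$, full Newton takes $\Theta(\alpha^{1/5})$ steps.

Within the table, the exponent vanishes exactly when $\sigma=1$ and $\alpha\mu\le1$. For $b\ge1$ it is discontinuous in the power, since it tends to $1/3$ as $\sigma\downarrow1$. The initial values $\sigma=1$, $\alpha=10^6$ and $\mu=10^{-6}$ used in [12] lie on the edge of the favourable region.

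## 5 Conclusions

Near a strictly complementary solution with a Cartesian $P$ Jacobian and a curved block, we proved a lower bound on the number of Newton steps for (2). It holds for $\sigma\ge1$, an open set of starting points and all step lengths in $[0,1]$. Under the hypotheses of Theorem 3.4 for $\sigma>1$, and of Theorem 3.5 for $\sigma=1$, full steps attain it up to a logarithm.

The results are local and concern one equation solved from a fixed exterior point. They do not bound the cost of continuation with warm starts. We have not determined the sharp count for damped steps with $\sigma<1$, or for several curved blocks with a nonsymmetric Jacobian. For $\sigma=1$ outside Theorem 3.5, a gap between $W$ and $\overline W$ remains when $\mu$ is much smaller than $\alpha^{-2/3}$.
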